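# Semantic DMN without Knots: Reasoning in ALCH with Datatypes by Type Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calvanese, Dumas, Maggi, and Montali reduce the verification of DMN decision models with background knowledge to reasoning in the description logic $\mathsf{ALCH}(\mathfrak D)$, and use knots to argue that such reasoning is ExpTime-complete. We give a short proof by plain type elimination. It applies to any finite set of disjoint datatypes whose satisfiability problems are in ExpTime. If feature disjointness is used, these problems must allow inequalities between variables. Otherwise, unary conditions suffice. We show that this cannot be weakened: the original statement is false if its hypothesis is read as covering unary conditions only. We verify the required hypothesis for the string and number datatypes of DMN, and recover the ExpTime bound for decision knowledge bases with $\mathsf{ALCH}(\mathfrak D)$ background knowledge over these datatypes.

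## 1 Introduction

The *Decision Model and Notation* (DMN) standard describes business decisions by interconnected tables, whose conditions can be written in a simple language called S-FEEL (OMG 2016). Whether such tables are complete or free of conflicts depends on what is known about their inputs. Calvanese et al. (2018) therefore pair them with an ontology, obtaining *decision knowledge bases* (DKBs). They translate DKBs into $\mathsf{ALCH}(\mathfrak D)$, which extends the description logic $\mathsf{ALC}$ with several datatypes, and with inclusion and disjointness axioms for roles and features.

Their complexity analysis rests on their Theorem 1: if satisfiability over each datatype is in ExpTime, then concept satisfiability, knowledge base satisfiability, and instance checking in $\mathsf{ALCH}(\mathfrak D)$ are ExpTime-complete. Their argument combines four kinds of types into depth-one trees called *knots*. It minimizes these knots, runs an elimination procedure for each choice of knots for the named objects, and unfolds the result into a model.

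In this work, we give a shorter proof. Once restrictions have been given names, each TBox axiom constrains a single object, constrains a single pair of objects, or asks for a successor. Data values occur only in axioms of the first kind, so all datatype reasoning can be finished before roles are considered. One run of the elimination procedure of Pratt (1979) handles the rest, and a finite model can be written down directly. We use no negation normal form, minimization, or unfolding, and the model is checked without induction on concepts. The only result that this proof imports is the lower bound for $\mathsf{ALC}$, which the original proof also imports.

The hypothesis of the theorem needs care. Disjoint features must take different values, so in their presence the datatype test has to accept inequalities $x\neq y$. The original proof tests unary conditions only. We prove the theorem for the whole logic when the test accepts inequalities, and for the logic without feature disjointness when the test is unary. We show that the remaining case is false in general. The S-FEEL datatypes meet the stronger hypothesis, so the application to DMN is unaffected.

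Section 2 illustrates the issue on a small case study. Section 3 introduces the logic and proves the theorem. Section 4 examines its hypothesis, and Section 5 derives the bound for DKBs. Sections 6 and 7 contain related work and conclusions.

## 2 Case Study

**Domain description.** In a certain port, each tug on duty tows a tanker. Each tanker needs a berth and a different reserve berth, both in the deep-water basin. The berth numbers of this basin form the set $E=\mathit{int}[>_6]\cap\mathit{int}[<_8]$. One tug, $o$, is on duty. In the notation recalled below:

$$
\begin{gathered}
\mathit{Tug}\sqsubseteq\exists\mathit{tows}.\mathit{Tanker},\qquad
\mathit{Tanker}\sqsubseteq\exists\mathit{berth}.E\sqcap\exists\mathit{reserve}.E,\\
\mathit{berth}\sqsubseteq\neg\mathit{reserve},\qquad \mathit{Tug}(o).
\end{gathered}
$$

**Challenges.** This knowledge base has no model, since $E=\{7\}$. It has one if integers are replaced by reals. In both versions, however, $E$ and its complement are nonempty. The knot procedure consults the datatypes only to ask which conjunctions of the occurring unary conditions are satisfiable, so it cannot distinguish the two versions. The missing check is that different leaves of a knot can receive different values. We will instead test all values of an object together.

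## 3 Logics with Datatypes

### 3.1 Syntax and Semantics

**Datatypes.** A *datatype* $D$ has a domain $\Delta_D$ and a set of *facets*, each denoting a fixed subset of $\Delta_D$. The datatypes *derived* from $D$ are given by

$$E::=D\mid D[S]\mid\{v_1,\dots,v_m\}\mid E\cup E\mid E\cap E\mid E\setminus E,$$

where $S$ is a facet and $v_i\in\Delta_D$. We identify $E$ with the subset of $\Delta_D$ that it denotes. We fix a finite set $\mathfrak D$ of datatypes, regarded as different sorts, so their domains are pairwise disjoint. Nested numerical datatypes are covered in Section 4.

A *$D$-conjunction* is a finite set of constraints $x\in E$ and $x\neq y$, where $x,y$ are variables and $E$ is derived from $D$. *$D$-satisfiability* asks whether a $D$-conjunction has a solution in $\Delta_D$. *Unary $D$-satisfiability* is the special case without inequalities. For membership in ExpTime it suffices to handle possibly negated facets and singletons, since one can try all disjuncts of a disjunctive normal form.

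**Concepts.** We have concept names $N$, roles $R$, and features $F$. Each feature has a datatype $D_F\in\mathfrak D$. Concepts are given by

$$C::=\top\mid N\mid\neg C\mid C\sqcap C\mid\exists R.C\mid\exists F.E,$$

with $E$ derived from $D_F$. The last two forms are *restrictions*, and a concept without restrictions is *Boolean*. We treat $\bot$, $\sqcup$, and $\forall R.C$ as the usual abbreviations, and $F{\uparrow}$ as $\neg\exists F.D_F$.

**Knowledge bases.** A *TBox* is a finite set of axioms of the forms

$$C\sqsubseteq C',\qquad R\sqsubseteq R',\qquad R\sqsubseteq\neg R',\qquad F\sqsubseteq F',\qquad F\sqsubseteq\neg F'.$$

The last form is *feature disjointness*. An *ABox* is a finite set of assertions $N(o)$, $R(o,o')$, and $F(o,v)$. A *knowledge base* (KB) $\langle T,A\rangle$ consists of a TBox and an ABox.

**Semantics.** An interpretation has a nonempty set of objects, which includes the named objects. It interprets concept names as sets of objects, roles as binary relations, and each feature $F$ as a partial function from objects to $\Delta_{D_F}$. The Boolean constructs have their usual meaning. An object belongs to $\exists R.C$ if it has an $R$-successor in $C$, and to $\exists F.E$ if its $F$-value is defined and lies in $E$. An axiom $X\sqsubseteq Y$ states containment and $X\sqsubseteq\neg Y$ states disjointness, with features viewed as sets of pairs. A *model* satisfies all axioms and assertions.

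### 3.2 Reasoning in $\mathsf{ALCH}(\mathfrak D)$

We consider three tasks:

- *Concept satisfiability:* is $C$ nonempty in some model of $T$?
- *KB satisfiability:* does $\langle T,A\rangle$ have a model?
- *Instance checking:* does a given assertion $C(o)$, $R(o,o')$, or $F(o,v)$ hold in all models of $\langle T,A\rangle$?

**Theorem 1.** Let $\mathfrak D$ be a finite set of datatypes with pairwise disjoint domains.

(a) If $D$-satisfiability is in ExpTime for every $D\in\mathfrak D$, then the three tasks are ExpTime-complete for $\mathsf{ALCH}(\mathfrak D)$.

(b) For inputs without feature disjointness, the same conclusion holds if just unary $D$-satisfiability is in ExpTime for every $D\in\mathfrak D$.

*Proof.* We allow assertions $C(o)$ and $\neg R(o,o')$ in the ABox, and write $F(o,v)$ as $(\exists F.\{v\})(o)$. Then $C$ is satisfiable with respect to $T$ iff $\langle T,\{C(o)\}\rangle$ is satisfiable. An assertion is entailed iff adding its negation makes the KB unsatisfiable. For the upper bounds, it therefore suffices to decide satisfiability of such a KB $K$. Let $O$ be its set of named objects, which we make nonempty by adding $\top(o)$ if necessary.

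**Sorting the axioms.** Working from the inside out, replace each restriction in $K$ by a fresh concept name $N$, and add the definition $N\equiv\exists R.B$ or $N\equiv\exists F.E$. Here and below, $B$ and $B'$ are Boolean. Satisfiability is preserved, since the definitions merely make each fresh name denote what it replaces. Splitting each $N\equiv\exists R.B$ into two inclusions leaves three groups of axioms:

| Group | Axioms |
|---|---|
| *object axioms* | $B\sqsubseteq B'$, $\quad N\equiv\exists F.E$, $\quad F\sqsubseteq F'$, $\quad F\sqsubseteq\neg F'$ |
| *pair axioms* | $R\sqsubseteq R'$, $\quad R\sqsubseteq\neg R'$, $\quad\exists R.B\sqsubseteq N$ |
| *demands* | $N\sqsubseteq\exists R.B$ |

From now on, $K$ is the resulting KB, and we consider only symbols that occur in it. Its size $n$ is polynomial in the input size.

A *type* is a set $t$ of concept names. We write $t\models B$ if $B$ is true when exactly the names in $t$ are true. A type is *feasible* if an object of that type can be given feature values, some possibly undefined, so that it satisfies all object axioms.

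For types $t,u$ and a set $\rho$ of roles, we write $t\xrightarrow{\rho}u$ if:

- for each axiom $R\sqsubseteq R'$, if $R\in\rho$ then $R'\in\rho$;
- for each axiom $R\sqsubseteq\neg R'$, if $R\in\rho$ then $R'\notin\rho$;
- for each axiom $\exists R.B\sqsubseteq N$, if $R\in\rho$ and $u\models B$, then $N\in t$.

Note that $t\xrightarrow{\emptyset}u$ always holds. In an interpretation, let $t(x)$ be the set of concept names containing $x$, and let $\rho(x,y)$ be the set of roles containing $(x,y)$. The pair axioms say exactly that

$$t(x)\xrightarrow{\rho(x,y)}t(y)\quad\text{for all objects }x,y.\tag{$*$}$$

**The algorithm.**

1. Let $\Theta$ be the set of feasible types.
2. Repeat as long as possible: remove a type $t$ from $\Theta$ if some demand $N\sqsubseteq\exists R.B$ with $N\in t$ has no *witness*. A witness is a pair $(\rho,u)$ with $R\in\rho$, $u\in\Theta$, $u\models B$, and $t\xrightarrow{\rho}u$.
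3. Accept iff there are types $t_o\in\Theta$ and role sets $\rho_{oo'}$ such that $t_o\xrightarrow{\rho_{oo'}}t_{o'}$ for all $o,o'\in O$, and all ABox assertions are true. Here $B(o)$ is true iff $t_o\models B$, and $R(o,o')$ is true iff $R\in\rho_{oo'}$.

**If $K$ has a model, the algorithm accepts.** All types occurring in the model are feasible. Suppose that $t(x)$ is the first of them to be removed, because of a demand $N\sqsubseteq\exists R.B$. Then $x$ has an $R$-successor $y$ in $B$, and $t(y)$ is still in $\Theta$. By $(*)$, the pair $(\rho(x,y),t(y))$ is a witness, a contradiction. So none of these types is removed, and Step 3 succeeds with $t_o=t(o)$ and $\rho_{oo'}=\rho(o,o')$.

**If the algorithm accepts, $K$ has a model.** Take each $o\in O$ with type $t_o$. For every role set $\sigma$ and every $u$ in the final $\Theta$, add one new object $d_{\sigma,u}$ of type $u$. Give each object feature values that show its type to be feasible. Interpret the roles by

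$$
\rho(x,y)=\begin{cases}
\rho_{xy}&\text{if }x,y\in O,\\
\sigma&\text{if }y=d_{\sigma,u}\text{ and }t(x)\xrightarrow{\sigma}u,\\
\emptyset&\text{otherwise.}
\end{cases}
$$

The object axioms hold by feasibility, and the ABox holds by Step 3. Condition $(*)$ holds in each of the three cases, so the pair axioms hold. Finally, consider a demand $N\sqsubseteq\exists R.B$ and an object $x$ with $N\in t(x)$. Since $t(x)$ survived Step 2, there is a witness $(\sigma,u)$. Then $d_{\sigma,u}$ is an $R$-successor of $x$ in $B$.

**Testing feasibility.** Given $t$, try every set $P$ of features as the set of defined ones, with a variable $x_F\in D_F$ for each $F\in P$. For $F,F'\in P$:

- $N\equiv\exists F.E$ says $x_F\in E$ if $N\in t$, and $x_F\in D_F\setminus E$ otherwise;
- $F\sqsubseteq F'$ says $x_F=x_{F'}$;
- $F\sqsubseteq\neg F'$ says $x_F\neq x_{F'}$.

The truth of every other object axiom is fixed by $t$ and $P$. Between different datatypes, equalities are false and inequalities are true. Discard $P$ if one of these fixed truth values is false. Otherwise, eliminate the remaining equalities by identifying variables. This leaves one $D$-conjunction for each $D\in\mathfrak D$, and these conjunctions share no variables. They are unary if $K$ has no feature disjointness. The type is feasible iff, for some remaining $P$, all of them are satisfiable.

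**Running time.** There are at most $2^n$ types, $2^n$ feature sets, and $2^n$ role sets. Step 1 makes at most $|\mathfrak D|\,2^{2n}$ datatype tests of polynomial size. Each takes exponential time under the hypothesis of (a) or (b), respectively. Step 2 makes at most $2^n$ removals, each found by inspecting at most $n2^{3n}$ combinations. Step 3 tries at most $2^{n^2+n^3}$ choices. The total time is exponential.

**Lower bound.** Concept satisfiability with respect to a TBox is ExpTime-hard in $\mathsf{ALC}$, the fragment without features and role axioms (Schild 1991). For fresh $N$, the concept $C$ is satisfiable with respect to $T$ iff $\langle T\cup\{N\sqsubseteq C\},\{N(o)\}\rangle$ is satisfiable. A KB is unsatisfiable iff it entails an assertion about a fresh concept name, role, or feature. Since ExpTime is closed under complement, all three tasks are hard. ∎

**Example 1.** In the case study, a feasible type containing $\mathit{Tanker}$ would give a solution of $x\in E$, $y\in E$, $x\neq y$. So there is no such type. Step 2 then removes all types containing the name of $\exists\mathit{tows}.\mathit{Tanker}$, including all feasible types that contain $\mathit{Tug}$. Step 3 rejects.

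## 4 Requirements on Datatypes

The proof of Theorem 1 is complete. We now show that its hypotheses cannot be weakened, and that they hold for DMN.

**Theorem 2.**

(a) In each part of Theorem 1, the ExpTime hypothesis on the datatypes is necessary for the conclusion.

(b) There is a datatype $D$ for which unary $D$-satisfiability is decidable in polynomial time, but concept satisfiability in $\mathsf{ALCH}(\{D\})$ with feature disjointness is not in ExpTime.

*Proof.* (a) Given a $D$-conjunction, take a feature $F_x$ for each variable $x$. Let $C$ be the conjunction of all $\exists F_x.D$, together with $\exists F_x.E$ for each constraint $x\in E$. Let $T$ contain $F_x\sqsubseteq\neg F_y$ for each constraint $x\neq y$. The $D$-conjunction has a solution iff $C$ is satisfiable with respect to $T$. If it is unary, then $T$ is empty.

(b) By the time hierarchy theorem, some decidable language $L\subseteq\{0,1\}^*$ is not in ExpTime. Let a machine $M$ decide it, taking $s(w)\geq1$ steps on input $w$. Let $\Delta_D=\{0,1,\#\}^*$. For each $w\in\{0,1\}^*$, introduce a facet

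$$
S_w=\begin{cases}
\{w\#0^{s(w)},\ w\#1^{s(w)}\}&\text{if }w\in L,\\
\{w\#0^{s(w)}\}&\text{otherwise.}
\end{cases}
$$

The concept $\exists F.D[S_w]\sqcap\exists F'.D[S_w]$ is satisfiable with respect to $\{F\sqsubseteq\neg F'\}$ iff $w\in L$. Hence concept satisfiability is not in ExpTime.

For unary satisfiability, it suffices to decide whether a derived datatype $E$ is nonempty. We can test $v\in S_w$ by running $M$ on $w$ for $|v|$ steps. If the answer is positive, the run has ended and we know all of $S_w$. In particular, we can test whether any value explicitly listed in $E$ belongs to $E$.

The facets are pairwise disjoint. So membership of an unlisted value in $E$ depends only on which facet mentioned in $E$, if any, contains it. It remains to find which of these cases occur. There are always unlisted values outside all mentioned facets. If $S_w$ contains no listed value, then it contains an unlisted one. If it contains a listed value, then we know $S_w$ and can inspect it. All of this takes polynomial time. ∎

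**S-FEEL datatypes.** These are the strings, with equality facets, and the natural, integer, rational, and real numbers, with facets $=_c$, $<_c$, $\leq_c$, $>_c$, and $\geq_c$. Numerical constants are explicitly written decimals or fractions.

Let $\mathit{num}$ be the reals with three further facets, for the naturals, integers, and rationals. A conjunction over any of the four numerical datatypes can be written as a $\mathit{num}$-conjunction. If the four domains are meant to be nested rather than disjoint, we use $\mathit{num}$ as the only numerical datatype. An integer feature $F$ is then declared by $\exists F.\mathit{num}\sqsubseteq\exists F.\mathit{num}[\mathit{int}]$, and similarly for the others. The next result thus covers both conventions.

**Theorem 3.** $D$-satisfiability is in ExpTime for strings and for $\mathit{num}$. Hence, over the S-FEEL datatypes, the three tasks are ExpTime-complete for the whole of $\mathsf{ALCH}(\mathfrak D)$.

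*Proof.* Consider a conjunction with $k$ variables and $m$ constants. We partition the domain into *cells*. For strings, the cells are the individual constants and the infinite remainder. For numbers, the constants cut the line into at most $2m+1$ points and open intervals. We split each of these into its naturals, negative integers, non-integer rationals, and irrationals.

Every derived datatype in the conjunction is a union of cells, and these cells can be listed in polynomial time. So can their cardinalities. Indeed, an open interval contains infinitely many numbers of the last two kinds, and those of the first two kinds are counted from its endpoints.

Values in the same cell are interchangeable, and a solution uses at most $k$ of them. We therefore represent each cell $Z$ by $\min(k,|Z|)$ distinct symbols, and try all assignments of symbols to variables. There are at most $(4k(2m+1))^k$ assignments. The second claim follows from Theorem 1(a). ∎

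## 5 Reasoning on Decision Knowledge Bases

We now derive the bound for DMN. The formalization and the reductions are those of Calvanese et al. (2018), restated to make the derivation self-contained.

**Encoding.** A DKB consists of a background KB, a bridge concept $C_0$, input data, and single-hit decision tables connected by information flows. Some tables are marked as output tables. Each input datum and each table column is a feature.

An S-FEEL condition denotes a derived datatype. The wildcard denotes $D$, a constant $v$ denotes $\{v\}$, and $\mathtt{not}(v)$ denotes $D\setminus\{v\}$. Comparisons and intervals denote facets and their intersections, and a comma denotes union. For a rule $r$ with conditions $E_{r,a}$ on the input columns $a$ and values $v_{r,b}$ in the output columns $b$, put

$$\mathit{If}_r=\mathop{\sqcap}_a\exists a.E_{r,a},\qquad \mathit{Then}_r=\mathop{\sqcap}_b\exists b.\{v_{r,b}\}.$$

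The DKB denotes its background KB extended with the following axioms:

- $\exists a.D_a\sqsubseteq C_0\sqcap\exists a.E_a$, for each input datum or column $a$ with allowed values $E_a$;
- $\mathit{If}_r\sqcap\mathop{\sqcap}_{r'\prec r}\neg\mathit{If}_{r'}\sqsubseteq\mathit{Then}_r$, for each rule $r$, where $r'\prec r$ means that $r'$ has higher priority in the same table;
- $\mathop{\sqcap}_r\neg\mathit{If}_r\sqsubseteq\exists b.\{v\}$, for each output column $b$ with default $v$, where $r$ ranges over the rules of its table;
- $a\sqsubseteq a'$, for each information flow from $a$ to $a'$.

**Reasoning tasks.** In the table below, satisfiability is with respect to the extended TBox, and $r,r'$ range over the rules of a given table.

| Task | Condition to check |
|---|---|
| Unique hit | $\mathit{If}_r\sqcap\mathit{If}_{r'}$ is unsatisfiable whenever $r\neq r'$ |
| Any hit | the same, for rules with different outputs |
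| Priority hit | $\mathit{If}_r\sqcap\neg\mathit{If}_{r'}$ is satisfiable whenever $r'\prec r$ |
| I/O relationship | the extended KB entails a given assertion $b(o,v)$ |
| Output coverage | $\exists b.\{v\}$ is satisfiable, for given $b$ and $v$ |
| Output determinability for a template $\Phi$ | $\Phi\sqcap\neg\exists b.D_b$ is unsatisfiable for each output column $b$ of each output table |
| Completeness | the same, with $\Phi=\mathop{\sqcap}_a\exists a.D_a$ over the input data $a$ |

**Corollary 1.** For DKBs over the S-FEEL datatypes whose background knowledge and templates are expressed in $\mathsf{ALCH}(\mathfrak D)$, all these tasks are in ExpTime.

*Proof.* The extended KB has polynomial size. Each task consists of polynomially many satisfiability or instance tests, so Theorem 3 applies. ∎

For priority hit and output coverage, the table follows the algorithms of Calvanese et al. Their first-order formulations instead ask that the concept $C$ in question be nonempty in *every* model of the extended TBox $T$. This holds iff $T\cup\{C\sqsubseteq\bot\}$ has no model, so the corollary covers that reading too.

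## 6 Related Work

The techniques used here are known. Type elimination is due to Pratt (1979), and Baader et al. (2017, Chapter 5) present it for $\mathsf{ALC}$. Our three groups of axioms mirror Scott's normal form for two-variable logic (see Grädel et al. 1997). The triples $(t,\rho,u)$ correspond to the *dominoes* of Rudolph et al. (2012), who treat Boolean role expressions without datatypes. They eliminate dominoes, unfold the survivors into trees, and handle ABoxes through disjunctive Datalog. We eliminate only types, and obtain the model by indexing each surviving type with a set of incoming roles.

On the datatype side, the closest earlier result is that of Lutz (2002, Section 2.4.1), who encodes away a single unary concrete domain for TBox reasoning in $\mathsf{ALC}$. As Calvanese et al. note, it does not cover ABoxes or role and feature inclusions. The need for inequalities and counting in datatype checkers is known from work on OWL (Pan and Horrocks 2003; Motik and Horrocks 2008). The cell argument of Theorem 3 is a standard instance of such counting.

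More recent ExpTime bounds concern concrete domains in which values of different objects can be compared. Borgwardt et al. (2024) eliminate *augmented types*, which record an object, its successors, and a constraint system. Our Step 3 is a simple form of their ABox types. Demri and Gu (2026) use constraint automata on infinite trees. Both approaches need amalgamation or completion properties to combine local solutions. No such step arises in our proof, since different objects never share a data constraint.

Our contribution is the arrangement of these ingredients into a short proof for the whole of $\mathsf{ALCH}(\mathfrak D)$, together with the exact complexity hypothesis that the theorem needs.

## 7 Conclusions

We have proved that reasoning in $\mathsf{ALCH}(\mathfrak D)$ is ExpTime-complete for finitely many disjoint datatypes whose conjunctions, including inequalities, can be solved in exponential time. The proof needs one notion of type, one elimination, and an explicit finite model. Inequalities can be dropped from the hypothesis when feature disjointness is absent, but not in general. The S-FEEL datatypes satisfy the full hypothesis, so the ExpTime bound of Calvanese et al. for $\mathsf{ALCH}(\mathfrak D)$ decision knowledge bases holds.
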